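# A Short Analysis of Bandit Learning with Biased Human Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the bandit problem of Tang and Ho, in which the learner observes only feedback that is biased by earlier feedback. We give a one-page proof of their regret bound for the algorithm Avg-UCB. The proof tracks one quantity, the expected hyperbolic cosine of the error in the average feedback, and uses nothing beyond Hoeffding's lemma and Markov's inequality. We also prove their impossibility theorem for beta-herding feedback in a few lines, with an explicit linear lower bound. The regret bound as printed needs two corrections: it requires a slope condition that appears only in its original proof, and it fails at one critical herding strength. We show by counterexample that both corrections are necessary, and we prove a substitute bound in each case.

## 1 Introduction

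A bandit learner repeatedly chooses among arms of unknown quality and is judged by its *regret*, the reward lost relative to the best arm. When the arms are posts or products, the learner usually sees ratings rather than rewards, and people who rate an item tend to follow those who rated it before. The observations of an arm are then dependent, and the usual confidence intervals no longer apply.

Tang and Ho [12] study two models of this effect. In the *avg-herding* model, users react to the average of past feedback. The main guarantee [12, Theorem 4.6] is that an algorithm called Avg-UCB has polylogarithmic regret. In the *beta-herding* model, users also react to the amount of past feedback, and sublinear regret is impossible [12, Theorem 5.3].

In this paper, we give simpler proofs of both results. The difficult part of the regret bound is a tail bound for the average feedback. The original argument splits the absolute error into its mean and a fluctuation. It expands the fluctuation as a Doob martingale, controls the increments by comparing copies of the process started at different points, and bounds the mean by a separate recursion. We replace all of these steps with one inequality. Each new rating shrinks the error in conditional mean and adds bounded noise, and the hyperbolic cosine accounts for both effects at once. The resulting theorem has the same algorithm, exponent and additive term as the original.

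The beta-herding model needs even less. Its feedback is a sequence of flips of a coin with a random bias, and arms of different quality can draw the same bias. This observation replaces the Stirling asymptotics, the Fisher information and the Cramér–Rao bound.

Two qualifications apply to the regret bound. First, we assume that the feedback probability grows at least linearly with quality. Tang and Ho assume this in their Lemma B.3 and use it to define their constant, but omit it from the theorem. Second, at the critical Lipschitz constant $1/2$, our bound has an extra logarithmic factor. Section 6 shows that the printed statement is false if either qualification is simply dropped. It also shows that both can be dropped if the constants may depend on the arm qualities.

## 2 Related Work

**Bandits with biased feedback.** The models, the algorithm and the two theorems are due to Tang and Ho [12], and we know of no other proof of their regret bound. Faw et al. [7] study a different form of evolving bias. Like [12], we pass from confidence intervals to regret by the counting argument of Auer et al. [2].

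**Concentration for stochastic approximation.** The tail bound in [12] follows the method of Frikha and Menozzi [8]. When feedback is linear in the average, a rescaled error is a martingale and Azuma's inequality applies directly, as in Dasgupta [6] and Xie et al. [13]. That argument does not cover nonlinear feedback. Chandak [5] gives an elementary analysis of nonlinear contractions using averaged noise and auxiliary iterates. His main concentration theorem needs step sizes $b/(n+h)$ with $b$ large, whereas averaging forces the step size $1/n$.

The potential function we use is not new. It is the one-dimensional case of the rotation-invariant moment generating function that Altschuler and Talwar [1] used for the Langevin algorithm and Liu et al. [11] applied to nonlinear stochastic systems. Our contribution is to reduce the analysis of Avg-UCB to one step of this potential, which we prove from scratch.

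**Urn processes.** The representation of Pólya's urn as a beta mixture is classical [4], and Tang and Ho already note the link between their model and urns. We combine this representation with Le Cam's two-point method [10]. One of our counterexamples uses the critical elephant random walk and its standard martingale normalization [3].

## 3 Problem Setting

There are $K\ge2$ arms with unknown qualities $\theta_1,\dots,\theta_K\in[0,1]$, which form the *instance*. Let $I^*$ be a best arm, $\theta^*=\theta_{I^*}$, and $\Delta_k=\theta^*-\theta_k$. In each of $T$ rounds, the learner pulls an arm and observes one bit of feedback.

### User feedback models

Suppose an arm of quality $\theta$ has received $n$ bits with average $\rho$, where $\rho=0$ if $n=0$. The probability that its next bit is $1$ is as follows.

- **Avg-herding:** $F(\theta,\rho)$, for a known function $F:[0,1]^2\to[0,1]$.
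- **Beta-herding:** $(m\theta+n\rho)/(m+n)$, for a fixed $m\in(0,\infty)$.

Feedback depends only on the arm's own history. We may therefore draw an infinite feedback sequence for each arm in advance, independently across arms, and let each pull reveal the next bit. We write $\rho^{(k)}_n$ for the average of the first $n$ bits of arm $k$.

### Regret notions

Let $n_{k,t}$ be the number of pulls of arm $k$ in the first $t$ rounds. The expected regret is
$$\mathbb E[R(T)]=\sum_k\Delta_k\,\mathbb E[n_{k,T}].$$

## 4 Bandits with Avg-Herding Feedback

We first study a single arm and then bound the regret. This section uses the following assumptions.

- **A1.** $F$ is strictly increasing in $\theta$ and non-decreasing in $\rho$.
- **A2.** $F$ is $(1-\lambda)$-Lipschitz in $\rho$, for some $\lambda\in(0,1]$.
- **A3.** There is $D>0$ such that $F(\theta',\rho)-F(\theta,\rho)\ge D(\theta'-\theta)$ for all $\rho$ and all $\theta'\ge\theta$.

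Our $\lambda$ is the parameter $\bar\lambda$ of [12], defined there by $\partial F/\partial\rho\le1-\bar\lambda$. We do not need differentiability. A3 is the slope condition of [12, Lemma B.3]. Set
$$\gamma=\min\{1,2\lambda\},\qquad V=\begin{cases}2+1/|2\lambda-1| & \text{if }\lambda\ne1/2,\\ 2+\ln T & \text{if }\lambda=1/2.\end{cases}$$

### 4.1 Stochastic process of a single arm

Fix an arm of quality $\theta$, with bits $X_1,X_2,\dots$ and averages $\rho_n$. By the intermediate value theorem, some $\rho^*\in[0,1]$ satisfies $F(\theta,\rho^*)=\rho^*$. Write $z_n=\rho_n-\rho^*$.

**Lemma 4.1.** *For $1\le n\le T$ and $\epsilon>0$,*
$$\mathbb P(|z_n|\ge\epsilon)\le2\exp\left(-\frac{\epsilon^2n^\gamma}{2V}\right).$$

*Proof.* We have $z_i=(1-1/i)z_{i-1}+(X_i-\rho^*)/i$. Given the first $i-1$ bits, $z_i$ therefore lies in an interval of length $1/i$. By A2, its conditional mean $\mu$ satisfies
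$$|\mu|\le\Big(1-\frac1i\Big)|z_{i-1}|+\frac{|F(\theta,\rho_{i-1})-F(\theta,\rho^*)|}{i}\le\Big(1-\frac\lambda i\Big)|z_{i-1}|.$$
Hoeffding's lemma (Lemma A.1), applied to $e^{sz_i}$ and $e^{-sz_i}$, bounds the conditional mean of $\cosh(sz_i)$ by $e^{s^2/(8i^2)}\cosh(s\mu)$. Since $\cosh x$ increases with $|x|$, for every real $s$,
$$\mathbb E\cosh(sz_i)\le e^{s^2/(8i^2)}\;\mathbb E\cosh\big(s(1-\lambda/i)z_{i-1}\big).\tag{1}$$
Iterating from $i=n$ down to $i=1$, with $w_i=\prod_{j=i+1}^n(1-\lambda/j)$, gives
$$\mathbb E\cosh(sz_n)\le\cosh(sw_0z_0)\,\exp\Big(\frac{s^2}8\sum_{i=1}^n\frac{w_i^2}{i^2}\Big).\tag{2}$$

From $1-x\le e^{-x}$ we get $w_i\le\big(\frac{i+1}{n+1}\big)^\lambda$. Thus $w_0\le n^{-\lambda}$, and $w_i\le2(i/n)^\lambda$ for $i\ge1$. Since $|z_0|\le1$ and $\cosh x\le e^{x^2/2}$, the right side of (2) is at most $e^{s^2\sigma^2/2}$, where
$$\sigma^2=n^{-2\lambda}\Big(1+\sum_{i=1}^ni^{2\lambda-2}\Big)\le n^{-2\lambda}\Big(2+\int_1^nx^{2\lambda-2}\,dx\Big)\le Vn^{-\gamma}.$$
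For $s>0$, Markov's inequality gives $\mathbb P(|z_n|\ge\epsilon)\le2e^{-s\epsilon+s^2\sigma^2/2}$. Take $s=\epsilon/\sigma^2$. □

Inequality (2) also yields the exact tail bound stated in [12, Theorem 4.3]. We do not need that form, and derive it in Appendix B.1.

### 4.2 Analyzing the bandit algorithm

Avg-UCB estimates quality by solving $F(u,\rho)=\rho$ for $u$ and clipping the solution to $[0,1]$. We write this estimator in a form that is always defined:
$$\hat\theta(\rho)=\sup\{u\in[0,1]:F(u,\rho)\le\rho\},\qquad\sup\emptyset=0.$$

**Lemma 4.2.** *For every $\rho\in[0,1]$, we have $D\,|\hat\theta(\rho)-\theta|\le|\rho-\rho^*|$.*

*Proof.* We may assume $\hat\theta(\rho)\neq\theta$. If $u$ lies strictly between $\theta$ and $\hat\theta(\rho)$, then $F(u,\rho)$ lies between $F(\theta,\rho)$ and $\rho$, by A1. In turn, $F(\theta,\rho)$ lies between $\rho^*$ and $\rho$, by A1 and A2. Hence
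$$|F(u,\rho)-F(\theta,\rho)|\le|\rho-\rho^*|.\tag{3}$$
Apply A3 and let $u\to\hat\theta(\rho)$. □

> **Algorithm 1** Avg-UCB [12], with parameter $\beta>0$
>
> Pull each arm once. For $t=K,\dots,T-1$, pull in round $t+1$ an arm maximizing
> $$\mathrm{UCB}_k=\hat\theta\big(\rho^{(k)}_{n_{k,t}}\big)+r_t(n_{k,t}),\qquad\text{where } r_t(n)=\sqrt{\frac{\beta\ln t}{n^\gamma}}.$$

**Theorem 4.3** (cf. [12, Theorem 4.6]). *Assume A1–A3. Let $\lambda'=1/\gamma=\max\{1,1/(2\lambda)\}$, $\beta=10V/D^2$ and $C=1/\beta$. On every instance, Avg-UCB satisfies*
$$\mathbb E[R(T)]\le\sum_{k:\Delta_k>0}\Delta_k\left(\frac{4\ln T}{C\Delta_k^2}\right)^{\lambda'}+\frac{K\pi^2}6.\tag{4}$$
*If $\lambda\ne1/2$, then $\beta$ and $C$ depend only on the parameters $\lambda$ and $D$ of $F$.*

*Proof.* By Lemmas 4.1 and 4.2, for every arm $j$ and all $1\le n\le t\le T$ with $t\ge2$,
$$\mathbb P\Big(|\hat\theta(\rho^{(j)}_n)-\theta_j|>r_t(n)\Big)\le2\exp\Big(-\frac{D^2\beta\ln t}{2V}\Big)=2t^{-5}.\tag{5}$$
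Fix an arm $k$ with $\Delta_k>0$. Call $t\ge2$ *bad* if the event in (5) occurs for some $j\in\{k,I^*\}$ and some $n\le t$. This has probability at most $4t^{-4}\le t^{-2}$.

If $t\ge K$ is not bad and arm $k$ is pulled in round $t+1$, then
$$\theta^*\le\mathrm{UCB}_{I^*}\le\mathrm{UCB}_k\le\theta_k+2r_t(n_{k,t}).\tag{6}$$
Hence $1\le n_{k,t}\le\ell$, where $\ell=(4\beta\ln T/\Delta_k^2)^{\lambda'}$. Each pull increases the count, so there are at most $\ell$ such pulls. Adding the initial pull and the bad rounds,
$$\mathbb E[n_{k,T}]\le\ell+1+\sum_{t\ge2}t^{-2}=\ell+\frac{\pi^2}6.$$
Multiply by $\Delta_k\le1$ and sum over $k$. □

## 5 Bandits with Beta-Herding Feedback

In this section, we describe the law of the whole feedback sequence and read off the impossibility result.

### 5.1 Stochastic process of a single arm

**Lemma 5.1.** *Let $0<\theta<1$. Draw $p\sim\mathrm{Beta}(m\theta,m(1-\theta))$, and then draw independent $\mathrm{Bernoulli}(p)$ bits. These bits follow the beta-herding model with quality $\theta$.*

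*Proof.* The density of $p$ is proportional to $p^{m\theta-1}(1-p)^{m(1-\theta)-1}$. Observing $n$ bits with average $\rho$ multiplies it by $p^{n\rho}(1-p)^{n(1-\rho)}$. The posterior is therefore a beta distribution with mean $(m\theta+n\rho)/(m+n)$. This mean is the conditional probability that the next bit is $1$. □

### 5.2 The impossibility result

**Theorem 5.2** (cf. [12, Theorem 5.3]). *Fix $0<b<a<1$. For $j=1,2$, let instance $j$ give quality $a$ to arm $j$ and quality $b$ to all other arms, and let $R_j(T)$ be the regret on it. There is $c=c(a,b,m,K)>0$ such that, for every algorithm and every $T$,*
$$\mathbb E[R_1(T)]+\mathbb E[R_2(T)]\ge cT.$$
*In particular, no algorithm has sublinear regret on both instances.*

*Proof.* By Lemma 5.1, instance $j$ draws a vector of biases $p\in(0,1)^K$ from an everywhere positive density $g_j$, and then flips coins with these biases. Let $N_j(p)$ be the expected number of pulls of arm $j$ given $p$. This function is the same in both instances, and $N_1+N_2\le T$. Therefore
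$$\mathbb E[R_1(T)]+\mathbb E[R_2(T)]=(a-b)\int\big[(T-N_1)g_1+(T-N_2)g_2\big]\ge T(a-b)\int\min\{g_1,g_2\}.$$
The last integral is positive. □

## 6 Discussion on the Assumptions

The proofs of both theorems are now complete. It remains to compare Theorem 4.3 with the printed statement in [12], which asserts (4) with $\beta$ and $C$ depending only on $F$, without listing A3 or excluding $\lambda=1/2$.

If $\lambda=1/2$ but $F$ has a Lipschitz constant below $1/2$, we can increase $\lambda$ without changing the algorithm or $\lambda'$. Thus the only cases left are a failure of A3 and a least Lipschitz constant of exactly $1/2$. Each contains a counterexample.

**Proposition 6.1.**

*(a) The function $F(\theta,\rho)=\frac12+(\theta-\frac12)^3$ satisfies A1 and A2 with $\lambda=1$. For every algorithm and every constant $C>0$, inequality (4) fails for some instance and some $T$.*

*(b) The function $F(\theta,\rho)=(\theta+\rho)/2$ satisfies A1–A3 with $\lambda=1/2$. For all constants $\beta,C>0$, Avg-UCB violates (4) for some instance and some $T$.*

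Both examples use gaps that shrink with $T$. For a fixed instance, the printed inequality holds under the printed hypotheses, with no exceptions.

**Proposition 6.2.** *Assume only A1 and A2, with any $\lambda\in(0,1]$. For every instance there are $\beta,C>0$, independent of $T$, such that Avg-UCB satisfies (4) for all $T$.*

The proofs are in Appendices B.2 and B.3.

## 7 Conclusion and Future Work

The regret bound for avg-herding feedback follows from the one-step inequality (1) and the usual UCB count. The impossibility result for beta-herding feedback follows from the overlap of two beta mixtures. Inequality (1) uses only that the feedback function contracts toward its fixed point. It would be interesting to find a local version that handles feedback functions with several stable fixed points.

## A Useful Lemmas

We quote two known results. The second is used only for the counterexample in Proposition 6.1(b).

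**Lemma A.1** (Hoeffding's lemma [9]). *If $Y$ takes values in an interval of length $h$, then $\mathbb E\,e^{sY}\le e^{s\mathbb EY+s^2h^2/8}$ for all real $s$.*

**Lemma A.2** (Critical elephant random walk [3, Theorem 3.6]). *Let $W_n$ be a walk from $0$ with steps $\pm1$, whose first step has any distribution. Each later step picks an earlier step uniformly at random, copies it with probability $3/4$, and reverses it otherwise. Then $W_n/\sqrt{n\ln n}$ converges in distribution to a standard normal variable.*

## B Additional Proofs for Avg-Herding Feedback

### B.1 The original form of the tail bound

Use the notation of Section 4.1. Let $L$ be the least Lipschitz constant of $F$ in $\rho$, let $H_n=\sum_{i=1}^n1/i$, and put
$$\epsilon_n=e^{-\lambda H_n}|z_0|+\Big(\sum_{i=1}^n\frac{e^{-2\lambda(H_n-H_i)}}{i^2}\Big)^{1/2},\qquad\Lambda_n=\sum_{i=1}^n\frac1{i^2}\prod_{j=i+1}^n\Big(1-\frac{2\lambda}j+\frac{(1-L)^2}{j^2}\Big).$$

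**Corollary B.1** (cf. [12, Theorem 4.3]). *Under A2, for all $n\ge1$ and $\delta\ge0$,*
$$\mathbb P(|z_n|\ge\epsilon_n+\delta)\le e^{-\delta^2/(2\Lambda_n)}.$$

*Proof.* Let $v=\sum_{i=1}^n w_i^2/i^2$. Since $\lambda\le1-L$, we have $v\le\Lambda_n$. Since $1-x\le e^{-x}$, we have $w_0|z_0|+\sqrt v\le\epsilon_n$. For $y>0$, use $\cosh x\le e^{|x|}$ in (2) and apply Markov's inequality with $s=4y/v$:
$$\mathbb P(|z_n|\ge w_0|z_0|+y)\le2e^{-2y^2/v}.$$
With $y=\sqrt v+\delta$, the right side is at most $2e^{-2}e^{-2\delta^2/\Lambda_n}$, which is smaller than the claimed bound. □

### B.2 Proof of Proposition 6.1

*Proof of (a).* Let $T\ge4$ and $\Delta=(2T)^{-1/3}$. Run the algorithm on the instances $(\frac12+\Delta,\frac12)$ and $(\frac12,\frac12+\Delta)$. Use the same internal randomness in both runs, and generate their feedback by thresholding the same uniform variables.

While the histories agree, the next bits differ with probability $\Delta^3$. The runs therefore coincide with probability at least $1-T\Delta^3=1/2$, and in that case their regrets sum to $\Delta T$. So one instance has expected regret at least $\Delta T/4=\Omega(T^{2/3})$. The right side of (4) is $O(T^{1/3}\ln T)$. □

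*Proof of (b).* Here $\hat\theta(\rho)=\rho$ and $\gamma=1$. For a large integer $N$, take $T=N^2$, $\theta_1=\frac12$ and $\theta_2=\frac12-N^{-1/2}$. Consider the independent events
$$E_1=\Big\{\rho^{(1)}_N+\sqrt{\tfrac{\beta\ln T}N}<\theta_2\Big\},\qquad E_2=\Big\{\rho^{(2)}_n+\sqrt{\tfrac{\beta\ln N}n}>\theta_2\text{ for all }1\le n\le T\Big\}.$$
On $E_1\cap E_2$, once arm 1 has $N$ pulls, its index stays below $\theta_2$ and the index of arm 2 stays above $\theta_2$. Arm 1 is then pulled at most $N$ times, and the regret is at least $N^{-1/2}(T-N)=\Omega(T^{3/4})$. The right side of (4) is $O(T^{1/4}\ln T)$. It remains to bound both probabilities away from zero as $N\to\infty$.

The next bit of arm 1 is $1$ with probability $\frac34\rho+\frac14(1-\rho)$. Thus $W_n=n(2\rho^{(1)}_n-1)$ is the walk of Lemma A.2. The event $E_1$ says that
$$\frac{W_N}{\sqrt{N\ln N}}<-2\sqrt{2\beta}-\frac2{\sqrt{\ln N}},$$
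so $\mathbb P(E_1)$ has a positive limit.

For arm 2, let $a_n=\prod_{j=1}^n(1-\frac1{2j})$, so that $\frac1{2\sqrt n}\le a_n\le\frac1{\sqrt n}$ for $n\ge1$. Then $M_n=(\rho^{(2)}_n-\theta_2)/a_n$ is a martingale with $M_0\ge-\frac12$. Its $n$th increment has variance at most $1/(4n^2a_n^2)\le1/n$, so $\operatorname{Var}M_T\le v:=1+2\ln N$. Put $x=\sqrt{\beta\ln N}-\frac12$. Doob's maximal inequality for the submartingale $(M_0-M_n+v/x)^2$ gives
$$\mathbb P\Big(\max_{n\le T}(M_0-M_n)\ge x\Big)\le\frac{v+v^2/x^2}{(x+v/x)^2}=\frac v{v+x^2}\longrightarrow\frac2{2+\beta}<1.$$
Outside this event, $M_n>-\sqrt{\beta\ln N}$ for all $n\le T$. Since $a_n\le n^{-1/2}$, this implies $E_2$. □

### B.3 Proof of Proposition 6.2

*Proof.* If all gaps vanish, there is nothing to prove. Otherwise, let $d$ be one quarter of the least positive gap. Let $\epsilon$ be the minimum of $|F(u,\rho)-F(\theta_k,\rho)|$ over all arms $k$, all $u\in\{\theta_k\pm d\}\cap[0,1]$ and all $\rho\in[0,1]$. By A1 and continuity in $\rho$, we have $0<\epsilon\le1$. Inequality (3) does not use A3, so an estimation error greater than $d$ forces $|z_n|\ge\epsilon$ for that arm.

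Set $c=\frac12(\epsilon/2)^{1/\lambda}$ and $\beta=20/(c\epsilon^2)$. Let $t\ge2$, and first suppose $n>\beta\ln t$. Then $cn\ge1$, so $j=\lfloor cn\rfloor$ satisfies $j\ge cn/2$ and $w_j\le(2c)^\lambda=\epsilon/2$. Stop the iteration of (1) at $z_j$, and use $|z_j|\le1$ and $\sum_{i>j}i^{-2}\le1/j$. For $s>0$ this gives
$$\mathbb E\cosh(sz_n)\le\exp\Big(\frac{s\epsilon}2+\frac{s^2}{8j}\Big).$$
Markov's inequality with $s=2j\epsilon$ yields $\mathbb P(|z_n|\ge\epsilon)\le2e^{-j\epsilon^2/2}\le2t^{-5}$. If instead $n\le\beta\ln t$, then $r_t(n)\ge1$, and no estimation error exceeds $r_t(n)$.

Thus (5) holds with $r_t(n)+d$ as the threshold and $2t^{-5}$ as the bound. In the proof of Theorem 4.3, inequality (6) now gives $\Delta_k\le2r_t(n_{k,t})+2d$, hence $\Delta_k\le4r_t(n_{k,t})$. The same count proves (4) with $C=1/(4\beta)$. □
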